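# The cost of complete domain propagation for systems of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** What a propagation solver deduces from a system of linear equations depends on how the system is represented. We determine the exponent of the smallest representation on which domain propagation detects every inconsistency. Fix a homogeneous system of integer equations with variables ranging over $[-d..d]$, and allow any auxiliary variables and arbitrary constraints on at most three variables each. As $d$ grows, the least total domain size is $d^{w+o(1)}$, where $w$ is the branch-width of the matroid of the system, normalized so that a single equation has width one. For binary constraints the exponent is the tree-width of the solution space. When this is at least two, it is also the exponent for table decompositions, clausal encodings and monotone circuits. The lower bounds are unconditional and hold for every such system. As a consequence, a satisfiable system of equations has a strongest linear form for domain propagation if and only if $w=1$.

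**Keywords:** Domain propagation, linear integer constraints, decomposition, matroid width, lower bounds

## 1. Introduction

A propagation solver examines one constraint at a time, so equivalent models of a problem can give very different pruning. Harvey and Stuckey [11] asked how linear integer constraints should be represented to make propagation strong. They showed that splitting a constraint by naming a partial sum leaves propagation unchanged, and that substitution by a two variable equation never weakens it. Their results compare particular forms of a constraint. They leave open whether there is a best form, and what it costs to make propagation as strong as it can be.

As an illustration, take $X+Y=U \wedge X-Y=V$ with $X,Y\in\{0,1\}$, $U=1$ and $V=0$. There is no solution, yet domain propagation removes nothing. Adding $U+V=2X$ exposes this inconsistency, and one might hope that finitely many new variables and linear constraints would expose them all. We show that they cannot. Even if arbitrary ternary constraints are designed for the range $[-d..d]$, the variables need $d^{2-o(1)}$ values in total. That is nearly enough to list every solution.

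In this paper we settle the corresponding question for every system of equations $Ax=0$. The answer is given by two widths $w_2(A)$ and $w_3(A)$, which depend only on the ranks of sets of columns. Our contributions are the following.

- For fixed $A$ and $k\in\{2,3\}$, the smallest representation of arity at most $k$ on which domain propagation detects every inconsistency within $[-d..d]$ has total domain size $d^{w_k(A)+o(1)}$. Splitting into partial sums attains this exponent.
- If $w_2(A)\ge2$, the smallest table decomposition, clausal encoding and monotone circuit for the same task all have size $d^{w_2(A)+o(1)}$.
- A satisfiable system of equations has a linear form that is at least as strong under domain propagation as every other, on all finite domains, exactly when $w_3(A)=1$.

The upper bounds are essentially known. Partial sums underlie Trick's knapsack propagator [17], the integer programming algorithm of Cunningham and Geelen [4], and tree realizations of codes [13]. What is new is the lower bound, which covers cyclic and nonlinear representations.

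Among earlier lower bounds, Bessiere, Katsirelos, Narodytska and Walsh [3] related decompositions to monotone circuits. Gwynne and Kullmann [10] used this relationship for parity systems with a growing number of Boolean variables. Fomin, Panolan, Ramanujan and Saurabh [6] gave conditional lower bounds for integer programming on worst case matrices. None of these determines the exponent of a given system. Atserias, Bulatov and Dalmau [2] characterize the power of $k$-consistency by tree-width, and lifting theorems [5, 7] turn width bounds into monotone circuit bounds. In those settings the input supplies relations on tuples of variables. Here the equations are fixed and only the domains vary.

Section 2 defines representations and the two widths. Section 3 gives the upper and lower bounds, and Section 4 applies them to encodings and linear forms. Section 5 concludes.

## 2. Propagation and Representation

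Let $A$ be an integer matrix with columns $A_1,\dots,A_n$, where $n\ge2$. Let $E=\{1,\dots,n\}$ and let $C$ be the constraint $Ax=0$ over the integers. Any satisfiable system $Ax=b$ takes this form once a solution is moved to the origin.

A *network* $N$ consists of finitely many variables $v$, each with a finite set $dom(v)$ of values, and finitely many constraints, which are arbitrary relations on these variables. Its *arity* is the largest number of variables in a constraint. Its *size* is $|N|=\sum_v|dom(v)|$. The number and the complexity of the constraints are not counted.

Our terminology for propagation follows [11]. A *domain* $D$ assigns a set $D(v)\subseteq dom(v)$ to each variable, and is *false* if one of these sets is empty. It is *domain consistent* if, for every constraint, every value in $D$ of one of its variables extends to a solution of that constraint within $D$. Domain propagation returns $dsolv(N,D)$, the largest domain consistent domain contained in $D$. If $D$ is given only on $x_1,\dots,x_n$, the other variables start with all their values.

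*Definition 1.* A network $N$ is a *representation* of $C$ on $[-d..d]$ if it contains $x_1,\dots,x_n$ with $dom(x_i)=[-d..d]$, and its solutions project exactly onto the solutions of $C$ in this range. It is *refutation complete* if $dsolv(N,D)$ is false for every domain $D$ on $x_1,\dots,x_n$ containing no solution of $C$. It is *propagation complete* if, in addition, for every other $D$, each value left for an $x_i$ belongs to a solution of $C$ in $D$.

For $F\subseteq E$, let $\langle F\rangle$ be the rational span of the columns indexed by $F$, and let $rk(F)$ be its dimension. Define
$$\lambda(F)=rk(F)+rk(E-F)-rk(E)=\dim\big(\langle F\rangle\cap\langle E-F\rangle\big).$$
Both $rk$ and $\lambda$ are submodular, and $\lambda(F)=\lambda(E-F)$.

A *split* is a partition $(F_1,F_2,F_3)$ of $E$ into three possibly empty sets. It has two costs:
$$\gamma_2=rk(F_1)+rk(F_2)+rk(F_3)-rk(E),\qquad \gamma_3=\max_i\lambda(F_i).$$
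Since rank is subadditive, $\gamma_3\le\gamma_2\le n-rk(E)$.

*Definition 2.* A *splitting tree* for a nonempty set $F\subseteq E$ is a rooted binary tree of sets with root $F$ and singleton leaves, in which each inner node is the disjoint union of its children $F_1,F_2$. The split of that node is $(F_1,F_2,E-F_1-F_2)$. For $k\in\{2,3\}$, the width $w_k(A)$ is the least positive integer $w$ such that $E$ has a splitting tree all of whose splits satisfy $\gamma_k\le w$.

Apart from the convention that widths are positive, $w_3+1$ is the usual branch-width of the column matroid [14], and $w_2$ is the tree-width of $\ker A$ regarded as a linear code [12, 13]. Row operations change neither width.

EXAMPLE 1 In $X+Y=U\wedge X-Y=V$, any two of the four columns are independent. Every splitting tree has a node $F$ with two elements, and $\lambda(F)=2$. Since $n-rk(E)=2$, we have $w_2=w_3=2$. □

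EXAMPLE 2 Suppose $A$ has $p$ rows, every $p$ columns are independent, and $n\ge3p$. By repeatedly descending to the larger child, we find in any splitting tree a node $F$ with $p<|F|\le2p$. Its split has $\gamma_3\ge p$ and $\gamma_2\ge p+1$. Adding one column at a time attains these values, so $w_3=p$ and $w_2=p+1$. In particular $X+Y=Z$ has $w_3=1$ and $w_2=2$. □

## 3. The Size of Complete Representations

### *3.1. Splitting into Partial Sums*

The first theorem applies the splitting of [11] to all the equations at once, as in the dynamic program of [4]. Let $\alpha\ge1$ be an integer bounding the sum of the absolute values in each row of $A$.

THEOREM 1 *For $k\in\{2,3\}$ and $d\ge1$, the constraint $C$ has a propagation complete representation on $[-d..d]$ of arity at most $k$ and size at most $4n(2\alpha d+1)^{w_k(A)}$.*

**Proof:** Take a splitting tree attaining $w_k$. For each node $F$ introduce a variable $s_F$. Its values are the vectors $\sum_{i\in F}A_ix_i$ arising from solutions of $C$ in the range, so $dom(s_E)=\{0\}$. Impose $s_{\{i\}}=A_ix_i$ at the leaves and $s_F=s_{F_1}+s_{F_2}$ at the inner nodes. This represents $C$.

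The values of $s_F$ lie in $\langle F\rangle\cap\langle E-F\rangle$ and have entries in $[-\alpha d..\alpha d]$. A subspace of dimension $t$ projects injectively onto some $t$ coordinates. Hence $|dom(s_F)|\le(2\alpha d+1)^{\lambda(F)}$, which gives the size bound for $k=3$.

For $k=2$, replace each ternary constraint by a variable ranging over its solutions, joined to its three variables by binary constraints. For each such solution, $(s_{F_1},s_{F_2},-s_F)$ lies in the kernel of the sum map
$$\langle F_1\rangle\times\langle F_2\rangle\times\langle E-F\rangle\to\langle E\rangle .$$
This kernel has dimension $\gamma_2$, so the same count applies. There are fewer than $4n$ variables in all.

In both networks the incidence graph of variables and constraints is a tree. Any value in a domain consistent domain therefore extends, one constraint at a time, to a solution. ■

### *3.2. Small Sets*

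The lower bound is trivial when the width is one. In this subsection we fix $k$ and assume that $\theta=w_k(A)\ge2$. Call a split *cheap* if $\gamma_k<\theta$. A set is *buildable* if it has a splitting tree whose splits are all cheap, and *small* if it is contained in a buildable set. Singletons are small, subsets of small sets are small, and $E$ is not small.

The following lemma is a version of the duality between decompositions and tangles or brambles [1, 15]. We include a proof that covers both costs.

LEMMA 1 *If $(S_1,S_2,S_3)$ is cheap and $S_1,S_2$ are small, then $S_1\cup S_2$ is small.*

**Proof:** See the appendix. ■

We next translate this into linear algebra. Let $q$ be a prime modulo which every submatrix of $A$ keeps its rank. Let $W\subseteq\mathbb F_q^n$ be the kernel of $A$ modulo $q$, and let $r=n-rk(E)$ be its dimension. Write $*$ for the coordinatewise product. For a subspace $K\subseteq W$ define
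$$M(K)=\{c\in\mathbb F_q^n \mid c*w\in W\text{ for all }w\in K\}.$$
This is a subspace. Let $M^\circ(K)$ consist of its elements whose support is small. Call $K$ *wide* if $r-\dim K<\theta$.

LEMMA 2 *Let $K,K',K''$ be wide, with $K'=K''$ if $k=2$. Then (a) $M^\circ(K)$ is a subspace, and (b)*
$$\big(M^\circ(K')+M^\circ(K'')\big)\cap M(K)\subseteq M^\circ(K).$$

**Proof:** Let $W_F$ be the space of vectors in $W$ supported in $F$. Its dimension is $|F|-rk(F)$, so every split has $\gamma_2=r-\sum_i\dim W_{F_i}$.

Take $c_1,c_2\in M(K)$ with supports $S_1,S_2$. Multiplication by $c_1$ maps $K$ into $W_{S_1}$. On the kernel of this map, multiplication by $c_2$ has image in $W_{S_2-S_1}$ and kernel in $W_{E-S_1-S_2}$. Hence
$$\gamma_2(S_1,\ S_2-S_1,\ E-S_1-S_2)\le r-\dim K<\theta .$$
This split is cheap for either value of $k$, and Lemma 1 gives (a). Taking $c_2=0$ also shows that the support of every element of $M(K)$ has $\lambda<\theta$.

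For $k=2$, part (b) follows from (a) applied to $K'$. For $k=3$, let $c_1\in M^\circ(K')$, $c_2\in M^\circ(K'')$ and $c_1+c_2\in M(K)$ have supports $S_1$, $S_2$ and $S$. The sets $S_1,S_2,E-S$ cover $E$, and each has $\lambda<\theta$. Symmetry and submodularity give
$$\lambda(T-T')+\lambda(T'-T)\le\lambda(T)+\lambda(T').$$
So whenever two of the three sets overlap, we can remove the overlap from one of them without increasing its $\lambda$. We end with a cheap split $(T_1,T_2,T_3)$ in which $T_1\subseteq S_1$, $T_2\subseteq S_2$ and $T_3\subseteq E-S$. By Lemma 1 the set $T_1\cup T_2$ is small, and it contains $S$. ■

### *3.3. The Lower Bound*

Our main theorem says that no other representation improves the exponent in Theorem 1.

THEOREM 2 *For every $A$, $k\in\{2,3\}$ and $\varepsilon>0$ there is a $d_0$ such that, for all $d\ge d_0$, every refutation complete representation of $Ax=0$ on $[-d..d]$ of arity at most $k$ has size at least $d^{\,w_k(A)-\varepsilon}$.*

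**Proof:** See the appendix. ■

In outline, we write the variables in a large base and apply random linear tests to their digits. In any solution, each test is failed by some variable. Domains whose values all fail fewer than a $1/n$ fraction of the tests therefore contain no solution.

If the network is too small, a typical value is shared by so many solutions that they vary through a wide subspace $K$. On these solutions the combinations of test results in $M(K)$ are constant, and we can control the others in all but a few tests. Lemma 2 then lets us choose supporting values for which the combinations with small support usually vanish. This produces a domain consistent domain with no solution.

## 4. Consequences for Solvers

### *4.1. Tables and Clauses*

The *table size* of a network of any arity is its size plus the total number of tuples allowed by its constraints.

A *clausal encoding* of $C$ on $[-d..d]$ is a CNF formula over Boolean variables $[x_i=a]$ and auxiliary variables, with two properties. First, the assignment describing any solution of $C$ in the range extends to a model. Second, if $D$ contains no solution, unit propagation reaches a conflict after $[x_i=a]$ is set false for all $a\notin D(x_i)$. Its *length* is the number of literal occurrences.

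The next theorem follows from Theorem 2 by standard translations of the kind used in [3].

THEOREM 3 *Fix $A$ with $w_2(A)\ge2$. For $Ax=0$ on $[-d..d]$, each of the following is $d^{\,w_2(A)+o(1)}$ as $d\to\infty$:*

*(a) the least table size of a refutation complete representation of any arity;*

*(b) the least length of a clausal encoding;*

*(c) the least number of binary AND and OR gates in a monotone circuit that decides, from the bits "$a\in D(x_i)$", whether $D$ contains a solution.*

**Proof:** Build the ternary network of Theorem 1 on a tree attaining $w_2$. Its table size is $O(d^{w_2})$. Conversely, replacing each constraint of any network by a variable ranging over its tuples gives a binary network with the same propagation. Its size is the original table size, so Theorem 2 gives (a).

Evaluating the partial sums from the leaves upward, with one AND for each tuple and ORs to collect the tuples giving each value, yields a monotone circuit of size $O(d^{w_2})$.

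Any monotone circuit yields an encoding of proportional length. Use the clauses $\neg g\vee g_1$ and $\neg g\vee g_2$ for $g=g_1\wedge g_2$, the clause $\neg g\vee g_1\vee g_2$ for $g=g_1\vee g_2$, and a unit clause asserting the output. Unit propagation falsifies every gate that evaluates to zero.

Finally, an encoding of length $\ell$ yields a binary network of size $O(\ell+nd)$. Constrain $[x_i=a]$ to be true exactly when $x_i=a$. Give each clause a variable that selects one of its literals, with binary constraints requiring the selected literal to be true. Domain propagation makes every inference of unit propagation, so this is a refutation complete representation. Theorem 2 and $w_2\ge2$ now give (b) and (c). ■

EXAMPLE 3 Every clausal encoding of $X+Y=Z$ has length at least $d^{2-o(1)}$, so the obvious quadratic encoding has the best exponent. Likewise, deciding whether three subsets of $[-d..d]$ contain a solution takes $d^{2-o(1)}$ monotone gates. A nearly quadratic bound was known for Boolean convolution, which outputs the entire sumset [9]. For the $p$ equations of Example 2 the exponent is $p+1$. □

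### *4.2. Strongest Linear Forms*

We return to the setting of [11], where one form must serve for all domains. A *linear form* of $Ax=b$ is a finite conjunction $C'$ of linear equations, inequalities and disequations whose integer solutions project exactly onto those of $Ax=b$. It may use new variables, and its constraints may have any length.

Let $D$ be a finite domain on $x_1,\dots,x_n$. Consider all finite, non-false domains that are domain consistent with $C'$ and lie within $D$ on these variables. Let $res(C',D)(x_i)$ be the set of values of $x_i$ occurring in any of them. This is what propagation keeps when the new variables have sufficiently wide ranges, with failure read as emptying all domains. We call $C'$ *strongest* if $res(C',D)$ is contained in $res(C'',D)$ for every linear form $C''$ and every finite $D$.

THEOREM 4 *Suppose $Ax=b$ has an integer solution. The following are equivalent:*

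*(a) $w_3(A)=1$;*

*(b) there is a linear form $C'$, consisting of equations in at most three variables each, such that for every finite $D$, $res(C',D)$ contains exactly the values occurring in solutions within $D$;*

*(c) $Ax=b$ has a strongest linear form.*

**Proof:** By translation we may assume $b=0$.

Assume (a), and take a tree attaining $w_3$. For each node $F$, the integer vectors in $\langle F\rangle\cap\langle E-F\rangle$ are the integer multiples of one vector $p_F$, possibly zero. In the ternary network of Theorem 1, replace $s_F$ by $p_Ft_F$, where $t_F$ is an integer variable. Each constraint becomes a system of equations in at most three variables, independent of $d$.

Put each system in reduced echelon form and clear denominators. Either there is at most one equation, or each equation contains its own pivot and at most the single free variable. The incidence graph therefore remains a forest. Every value in a non-false domain consistent domain then extends to a solution, which gives (b).

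Propagation never removes a value of a solution, so (b) implies (c).

Assume $C'$ is strongest, and let $D$ be a finite domain with no solution. Add to $Ax=0$ the equation $\sum_jB^j(Ax)_j=0$, where the integer $B\ge2$ exceeds every $|(Ax)_j|$ on $D$. This equation alone has no solution in $D$, so propagation on the enlarged form fails. Hence $res(C',D)$ is empty too.

Every solution $x\in[-d..d]^n$ extends to a solution of $C'$ with all values $O(d)$. To see this, take any extension and replace each disequation by the strict inequality it satisfies. With $x$ fixed, the new variables satisfy an integer system $A'y\le b'$, where $A'$ is one of finitely many matrices and $b'$ has entries $O(d)$. If such a system in $t$ variables has an integer solution, it has one with entries at most $(t+1)\Delta$ in absolute value, where $\Delta$ is the largest absolute subdeterminant of $[A'\ b']$ [16, Theorem 17.1]. Here $\Delta=O(d)$.

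Restrict the new variables to ranges of this size. Split each constraint into a chain of ternary constraints by naming its partial sums, which also take $O(d)$ values. Each chain is acyclic, so a non-false domain consistent domain of this network restricts to one of $C'$ (compare [11, Theorem 1]). For every $d$ we have obtained a refutation complete representation of arity at most three and size $O(d)$. Theorem 2 gives (a). ■

Condition (a) says that the column matroid has branch-width at most two. This holds exactly when it has no minor $U_{2,4}$ or $M(K_4)$, that is, when it is a direct sum of series-parallel matroids [14]. By Example 1, the two equations in the introduction have no strongest linear form.

## 5. Conclusion

For every fixed system of linear equations we have found the exponent of the smallest binary and ternary representations on which domain propagation is complete. Splitting into partial sums along a well chosen tree attains it. Redundant constraints, cycles and nonlinear encodings can save at most a factor $d^{o(1)}$. A strongest linear form exists precisely when the system can be split so that each partial sum is described by one integer.

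The results are asymptotic in $d$, and the threshold $d_0$ supplied by the proof is very large. It would be useful to know whether the factor $d^{o(1)}$ can be replaced by a constant. We have also assumed that the system being represented consists of equations. Slack variables extend the upper bound to inequalities, but our lower bound needs arbitrary domains for all variables. The exponent for mixed systems is left open.

## Appendix

This appendix contains the two proofs deferred from Section 3.

LEMMA 1 *If $(S_1,S_2,S_3)$ is cheap and $S_1,S_2$ are small, then $S_1\cup S_2$ is small.*

**Proof:** Let $(F_1,F_2,F_3)$ be a split, let $Y\subseteq E$, and put $Y'=Y\cup F_1\cup F_2$. Suppose $Y$ minimizes $\lambda$ among the sets between $Y$ and $Y'$. We claim that passing to the split
$$\big(F_1\cap Y,\ F_2\cap Y,\ F_3\cup(E-Y)\big)\tag{A.1}$$
increases neither cost.

For $\gamma_3$, apply
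$$\lambda(F\cap Y)\le\lambda(F)+\lambda(Y)-\lambda(F\cup Y)\le\lambda(F)$$
to $F=F_1$, $F_2$ and $F_1\cup F_2$, and use symmetry for the third part. For $\gamma_2$, add the inequalities
$$\begin{aligned}
rk(F_1\cap Y)&\le rk(F_1)+rk(Y)-rk(Y\cup F_1),\\
rk(F_2\cap Y)&\le rk(F_2)+rk(Y\cup F_1)-rk(Y'),\\
rk(F_3\cup(E-Y))&\le rk(F_3)+rk(E-Y)-rk(E-Y').
\end{aligned}$$
The cost rises by at most $\lambda(Y)-\lambda(Y')\le0$, which proves the claim.

It follows that if $B$ is buildable, and a nonempty $Y\subseteq B$ minimizes $\lambda$ among the sets between $Y$ and $B$, then $Y$ is buildable. Indeed, intersect each node of the tree for $B$ with $Y$, delete empty nodes, and merge repeated ones. Each remaining split has the form (A.1).

Now choose a cheap split $(T_1,T_2,T_3)$, with $T_1,T_2$ small and $T_3\subseteq S_3$, that minimizes $\sum_i\lambda(T_i)$. It suffices to show that $T_1\cup T_2$ is small. We may assume both sets are nonempty.

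Let $B\supseteq T_1$ be buildable, and let $Z$ minimize $\lambda$ among the sets between $T_1$ and $B$. Apply the claim to $(T_2,T_3,T_1)$ with $Y=E-Z$. It shows that $(Z,T_2-Z,T_3-Z)$ is cheap and that $\lambda$ has not increased on any part. The first two parts are small, so our choice of split forces $\lambda(Z)=\lambda(T_1)$. Thus $T_1$ is itself a minimizer, and is buildable. The same holds for $T_2$. Joining their trees shows that $T_1\cup T_2$ is buildable. ■

THEOREM 2 *For every $A$, $k\in\{2,3\}$ and $\varepsilon>0$ there is a $d_0$ such that, for all $d\ge d_0$, every refutation complete representation of $Ax=0$ on $[-d..d]$ of arity at most $k$ has size at least $d^{\,w_k(A)-\varepsilon}$.*

**Proof:** Since $x_1$ alone has $2d+1$ values, we may assume $\theta=w_k(A)\ge2$. We use the notation of Section 3.2. Note that $\theta\le r$.

**Part A. Constants and digits.**

Choose $0<\delta<1$ with $\theta(1-\delta)^2>\theta-\varepsilon$. Let the columns of $G$ be a basis of the lattice of integer solutions of $Ax=0$, and let $g$ be the largest sum of absolute values in a row of $G$. Choose the prime $q$ large enough to preserve the ranks of all submatrices of $A$ and to satisfy
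$$q\ge B^{1-\delta},\qquad\text{where } B=3\alpha gq .$$
The lattice is a direct summand of $\mathbb Z^n$, so $G$ has rank $r$ modulo $q$. Hence each $w\in W$ is the reduction of an integer solution $\hat w$ with entries at most $gq$ in absolute value. Fix one for each $w$.

Let $J$ be the number of subspaces of $\mathbb F_q^n$, and fix an integer $h>4r/\delta$. Put
$$R=h(2J)^n,\qquad L=nR,\qquad R_j=R-h(2J)^{n-j}\quad(0\le j\le n).$$
Then $0=R_0<R_1<\dots<R_n<R$. None of these constants depends on $d$ or on the representation.

Let $m=\lfloor\log_Bd\rfloor$ and $Q=q^m$, so that $Q\ge(d/B)^{1-\delta}$. Suppose $N$ is a representation of arity at most $k$ with
$$|N|\le\tfrac12Q^{\theta(1-\delta)}.\tag{A.2}$$
We show that, for large $d$, $N$ is not refutation complete. By the choice of $\delta$ this proves the theorem.

A *numeral* is an integer $\sum_{j=1}^mB^{j-1}a^j$ with integer digits satisfying $|a^j|\le gq$. Here and below, superscripts on digits and vectors are indices. Numerals lie in $[-d..d]$, and their digits are unique because $B>2gq$.

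If a vector of numerals solves $Ax=0$, then so does each of its digit vectors $a^j$. Otherwise the first nonzero vector $Aa^j$ would be divisible by $B$, although its entries are smaller than $B$ in absolute value.

Let $\Omega=W^m$, so $|\Omega|=Q^r$. Each $\omega=(\omega^1,\dots,\omega^m)\in\Omega$ gives a solution $\sum_jB^{j-1}\hat\omega^j$ of $C$. Fix an extension $\sigma_\omega$ of it to a solution of $N$.

**Part B. Blocks.**

A *block* is a pair $(X,K)$ such that:

- $K\subseteq W$ is a wide subspace;
- $X\subseteq\Omega$ is nonempty and lies in a coset of $K^m$;
- for every proper subspace $K_0$ of $K$, each coset of $K_0^m$ contains at most $Q^{-\delta}|X|$ elements of $X$.

This is an analogue for subspaces of the blockwise density used in lifting [7, 8]. The removal of exceptional inputs below also follows an idea in [7].

Put $T=Q^{r-\theta(1-\delta)}$. We claim that every $Y\subseteq\Omega$ with $|Y|>T$ contains the set $X$ of some block. Among all subspaces $K\subseteq W$ and all intersections $X$ of $Y$ with a coset of $K^m$, maximize $|X|Q^{\delta t}$, where $t=r-\dim K$. Maximality gives the third condition. Also
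$$T<|Y|\le|X|Q^{\delta t}\le Q^{r-t(1-\delta)},$$
so $t<\theta$ and $K$ is wide.

Start with $\Omega^*=\Omega$. Call a pair $(v,\omega)$, where $v$ is a variable and $\omega\in\Omega^*$, *covered* if there is a block $(X,K)$ with
$$\omega\in X\subseteq\Omega^*\quad\text{and}\quad\sigma_{\omega'}(v)=\sigma_\omega(v)\text{ for all }\omega'\in X.\tag{A.3}$$
While some pair $(v,\omega)$ is not covered, delete $\omega$ from $\Omega^*$ and charge it to the value $\sigma_\omega(v)$ of $v$.

The elements charged to one value of one variable contain no block, since the first element of such a block to be deleted would have been covered at that time. Hence at most $|N|T\le Q^r/2$ elements are deleted, by (A.2).

For the final set $\Omega^*$, fix a block $\beta(v,\omega)$ satisfying (A.3) for each $v$ and each $\omega\in\Omega^*$. For large $d$ the pair $(\Omega^*,W)$ is also a block, because a coset of $K_0^m$ with $K_0\ne W$ contains at most a $2/Q$ fraction of $\Omega^*$. Call these the *listed* blocks. There are at most $|N|Q^r+1\le Q^{2r}$ of them.

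A *request* consists of a listed block $(X,K)$ and variables $v',v''$, with $v'=v''$ if $k=2$. There are at most $Q^{4r}$ requests. For each request, the pigeonhole principle gives wide subspaces $K',K''$ and a set $X_0\subseteq X$ with $|X_0|\ge|X|/J^2$, such that $\beta(v',\omega)$ and $\beta(v'',\omega)$ have subspaces $K'$ and $K''$ for all $\omega\in X_0$. Fix these choices now.

**Part C. Random tests.**

By Lemma 2, $M^\circ(W)$ is a subspace. It does not contain the all-ones vector, since $E$ is not small. So there is a vector $u\in M^\circ(W)^\perp$ with $\sum_iu_i=1$.

Choose $y^{l,j}\in W^\perp$ independently and uniformly, for $1\le l\le L$ and $1\le j\le m$. The result of *test* $l$ on $\omega$ is
$$z^l(\omega)=u+\sum_{j=1}^m\omega^j*y^{l,j}\ \in\mathbb F_q^n .$$
For every $c\in\mathbb F_q^n$ we have
$$c\cdot\big(z^l(\omega)-z^l(\omega')\big)=\sum_j\big(c*(\omega^j-\omega'^j)\big)\cdot y^{l,j}.\tag{A.4}$$
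Thus $c\cdot z^l$ is constant on a block $(X,K)$ whenever $c\in M(K)$. In other words, the affine space $Z^l=z^l(\omega)+M(K)^\perp$ is the same for all $\omega\in X$.

*Claim 1.* For large $d$ the tests can be chosen so that the following holds for every request. For all $\zeta^1\in Z^1,\dots,\zeta^L\in Z^L$, some $\omega\in X_0$ satisfies $z^l(\omega)=\zeta^l$ for all but at most $h-1$ indices $l$.

Fix a request and put $\eta=J^{-2}(2q^n)^{-L}$. First consider one test $l$ and a fixed set $Y\subseteq X$ with $|Y|\ge\eta|X|$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and put
$$\phi_c=\frac1{|Y|}\sum_{\omega\in Y}\chi\big(c\cdot z^l(\omega)\big).$$
If $c\notin M(K)$, then $K_c=\{w\in K\mid c*w\in W\}$ is a proper subspace of $K$. By (A.4), orthogonality of characters and the definition of a block,
$$\mathbb E\,|\phi_c|^2=\Pr_{\omega,\omega'\in Y}\big[\omega-\omega'\in K_c^m\big]\le Q^{-\delta}/\eta .$$
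By Markov's inequality, except with probability at most $\pi=4q^{3n}Q^{-\delta}/\eta$, we have $|\phi_c|\le1/(2q^n)$ for all $c\notin M(K)$.

In that event, let $\zeta\in Z^l$. The fraction of $Y$ on which $z^l=\zeta$ is
$$q^{-n}\sum_c\chi(-c\cdot\zeta)\,\phi_c\ \ge\ \frac1{2q^n},$$
because each term with $c\in M(K)$ equals one, and the others have total absolute value at most $1/2$.

Next fix any sequence $\zeta^1,\dots,\zeta^L\in\mathbb F_q^n$ and reveal the tests in order. Let
$$X_l=\{\omega\in X_{l-1}\mid z^l(\omega)=\zeta^l\}$$
if this set has at least $|X_{l-1}|/(2q^n)$ elements. Otherwise let $X_l=X_{l-1}$, and call $l$ a *miss* if also $\zeta^l\in Z^l$.

The set $X_{l-1}$ depends only on earlier tests and has at least $\eta|X|$ elements. So the conditional probability of a miss is at most $\pi$, and the probability of $h$ or more misses is at most $\binom Lh\pi^h$. Summing over all sequences and requests gives at most
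$$Q^{4r}q^{nL}\binom Lh\pi^h=O(Q^{4r-\delta h}),$$
which tends to zero. Choose tests for which every sequence, in every request, has fewer than $h$ misses. If all $\zeta^l\in Z^l$, any element of $X_L$ is then as required. This proves Claim 1, and we fix these tests.

**Part D. Finding supports.**

For a subspace $P\subseteq\mathbb F_q^n$ let
$$err(P,\omega)=\big|\{l\mid z^l(\omega)\notin P^\perp\}\big| .$$
If $(X,K)$ is a block and $P\subseteq M(K)$, this number is the same for all $\omega\in X$. Call the block *good* if
$$err(P,\omega)\le R_{\dim P}\qquad\text{for every subspace }P\subseteq M^\circ(K).$$
The block $(\Omega^*,W)$ is good, since $c\cdot z^l(\omega)=c\cdot u=0$ for $c\in M^\circ(W)$.

*Claim 2.* If the block $(X,K)$ of a request is good, then there is an $\omega\in X$ for which $\beta(v',\omega)$ and $\beta(v'',\omega)$ are both good.

Let $H=M^\circ(K')+M^\circ(K'')$. For a subspace $P\subseteq H$ write $P_0=P\cap M(K)$. Lemma 2 gives $P_0\subseteq M^\circ(K)$. Fix $\omega_0\in X$. Since $P_0^\perp=P^\perp+M(K)^\perp$, we have
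$$z^l(\omega_0)\in P_0^\perp\ \Longrightarrow\ Z^l\cap P^\perp\ne\emptyset.\tag{A.5}$$

Call $l$ *dirty* if $z^l(\omega_0)\notin M^\circ(K)^\perp$. Since the block is good, the number $f$ of dirty indices is at most $R$. For every other index, use (A.5) to choose $\zeta^l\in Z^l\cap H^\perp$.

For each subspace $P\subseteq H$, let $I_P$ be the set of dirty $l$ with $z^l(\omega_0)\in P_0^\perp$. Every index counted by $err(P_0,\omega_0)$ is dirty, so
$$|I_P|=f-err(P_0,\omega_0).$$
Choose pairwise disjoint sets $I'_P\subseteq I_P$ with $|I'_P|=\lfloor|I_P|/J\rfloor$. This can be done greedily in increasing order of $|I_P|$, since at most $(J-1)|I_P|/J$ indices have been used when $P$ is reached.

For $l\in I'_P$ choose $\zeta^l\in Z^l\cap P^\perp$, again by (A.5). Choose the remaining $\zeta^l\in Z^l$ arbitrarily, and let $\omega\in X_0$ be given by Claim 1.

We show that $err(P,\omega)\le R_j$ for every subspace $P\subseteq H$, where $j=\dim P$. If $P=P_0$, this holds because $(X,K)$ is good. Otherwise $\dim P_0<j$, so $f_0=err(P_0,\omega_0)\le R_{j-1}$. Then
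$$\begin{aligned}
err(P,\omega)&\le f-\left\lfloor\frac{f-f_0}{J}\right\rfloor+h-1\\
&\le\Big(1-\frac1J\Big)R+\frac{R_{j-1}}J+h\\
&=R-2h(2J)^{n-j}+h\\
&\le R_j .
\end{aligned}$$
The blocks $\beta(v',\omega)$ and $\beta(v'',\omega)$ contain $\omega$ and have subspaces $K'$ and $K''$. Both are therefore good, which proves Claim 2.

**Part E. A consistent domain with no solution.**

Define
$$D^*(v)=\{\sigma_\omega(v)\mid \omega\in\Omega^*\text{ and }\beta(v,\omega)\text{ is good}\}.$$
Applying Claim 2 to $(\Omega^*,W)$ with $v'=v''=v$ shows that no $D^*(v)$ is empty.

To check domain consistency, let $a\in D^*(v)$ come from the good block $(X,K)$, and take a constraint containing $v$. Its other variables are among some $v',v''$, which we can take equal if $k=2$. Let $\omega\in X$ be given by Claim 2. Then $\sigma_\omega$ satisfies the constraint, gives $v$ the value $a$ by (A.3), and gives $v'$ and $v''$ values in $D^*$. Hence $D^*$ is domain consistent.

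It remains to show that $D^*$ contains no solution of $C$. For a numeral $a$ with digits $a^j$, put
$$t_i^l(a)=u_i+\sum_ja^jy_i^{l,j}\ \in\mathbb F_q .$$
Thus $t_i^l(\sigma_\omega(x_i))$ is the $i$th coordinate of $z^l(\omega)$.

Let $a\in D^*(x_i)$ come from the good block $(X,K)$. By (A.3) and uniqueness of digits, all $\omega\in X$ agree on $\omega_i^1,\dots,\omega_i^m$. So $X$ lies in one coset of $K_0^m$, where $K_0=\{w\in K\mid w_i=0\}$. The definition of a block forces $K_0=K$. The $i$th unit vector therefore belongs to $M(K)$, and its support is small. Since the block is good,
$$t_i^l(a)\ne0\quad\text{for at most }R_1\text{ indices }l.\tag{A.6}$$

Suppose $(a_1,\dots,a_n)$ were a solution of $C$ with each $a_i\in D^*(x_i)$. By Part A its digit vectors reduce to elements of $W$, so they are orthogonal to every $y^{l,j}$. For each $l$ this gives
$$\sum_it_i^l(a_i)=\sum_iu_i=1,$$
and hence some term is nonzero. By (A.6) we obtain $L\le nR_1<nR=L$, a contradiction.

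Let $D$ be the restriction of $D^*$ to $x_1,\dots,x_n$. It contains no solution of $C$, but $dsolv(N,D)$ contains $D^*$ and so is not false. Therefore $N$ is not refutation complete. ■
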